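# Learning-Augmented Online Bipartite Matching in Random Order: Competing with the Best Policy on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online unweighted bipartite matching with random arrivals and untrusted predictions. Burathep, Erlebach and Moses Jr. (SOFSEM 2026), extending work of Choo et al. (ICML 2024), obtain $(1-o(1))$-consistency and $(\beta-o(1))$-robustness when the predicted matching has linear size. Here $\beta$ is the worst-case ratio of a baseline algorithm. We strengthen this to a comparison on each individual instance. A *list policy* gives every online vertex an ordered list of neighbors and matches it to the first free one. Examples are Ranking, following a predicted matching, and following predicted degrees. Given any $K$ list policies, our algorithm achieves the expected matching size of the best of them on the actual input, up to a loss of $\varepsilon n^*+O_\varepsilon(\log 2K)$, where $n^*$ is the optimal matching size. It is also always $(\beta-\varepsilon)$-competitive. No assumption on the size of the predicted matching is needed, and the result covers exponentially many predictions as well as predictions in which every neighborhood is slightly wrong. We also show that such a guarantee is impossible for two arbitrary online algorithms.

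## 1 Introduction

In online bipartite matching, a set of offline vertices is given, and online vertices appear one at a time together with their edges. Each must immediately be assigned to a free neighbor or be discarded, and the aim is a large matching. The Ranking algorithm has the optimal competitive ratio $1-1/e$ for adversarial arrivals [15], and ratio at least $0.696$ when the order is uniformly random [24].

Random order also makes it possible to check a prediction before relying on it. Choo et al. [8] assume a prediction of how many online vertices have each neighborhood. They estimate its $L_1$-error from a short prefix of the input, and then either follow a predicted matching or run a $\beta$-competitive baseline. Burathep, Erlebach and Moses Jr. [7] extend this approach to arbitrary optimal matching sizes, provided that the predicted matching covers a constant fraction of the vertices.

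In both papers, the alternative to the prediction is represented by its worst-case ratio $\beta$. On a particular input, however, Ranking may be far better than $\beta$, and following a mediocre prediction then does harm. A more accurate test of the prediction cannot prevent this. One has to find out what Ranking would achieve on the given input, and one has to do so after seeing only a small part of it.

We show that the prefix contains enough information to compete with Ranking, and with every other policy that matches a vertex to the first free entry of a list. For any family $\Pi$ of such policies and every $\varepsilon>0$, our algorithm satisfies

$$
E[\mathrm{ALG}]\ \ge\ \max\Big\{\beta n^*,\ \max_{\pi\in\Pi}\mathrm{val}(\pi)-O_\varepsilon(\log 2|\Pi|)\Big\}-\varepsilon n^* ,
$$

where $\mathrm{val}(\pi)$ is the expected number of matches of $\pi$ on the actual input. This implies the main theorem of [7] and removes its assumption on the predicted matching. It also shows that predictions need essentially never make an algorithm worse than Ranking. The result concerns the competitive ratio only: our algorithm takes exponential time, and the constant depending on $\varepsilon$ is very large.

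Section 1.1 gives definitions, Section 1.2 discusses related work, and Section 1.3 compares our result with [7]. Section 2 describes the algorithm. Sections 2.1–2.4 develop the parts of its analysis, Section 2.5 proves the main theorem, and Section 2.6 shows two limits on extending it. Section 3 concludes.

### 1.1 Preliminaries

The input is a bipartite graph $G=(U\cup V,E)$ with $n$ offline vertices $U$ and $n$ online vertices $V$, which arrive in uniformly random order. Its maximum matching has size $n^*$. Baseline is any algorithm whose expected number of matches is at least $\beta n^*$ on all such inputs. It can be used with fewer than $n$ online vertices by inserting isolated ones at random positions. We write $\log$ for $\log_2$.

The *type* of an online vertex is its neighborhood, and $c^*(t)$ is the number of vertices of type $t$. A type prediction $\hat c$, with $\sum_t\hat c(t)=n$, defines a graph $\hat G$ with a maximum matching $\hat M$ of size $\hat n$. The *partners* of $t$ are the offline vertices that $\hat M$ matches to vertices of type $t$. We put $\mathrm{err}=\frac12\sum_t|c^*(t)-\hat c(t)|$. The error $L_1(p,q)$ used in [7, 8] equals $2\,\mathrm{err}/n$.

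A *list policy* $\pi$ gives each online vertex an ordered list of some of its neighbors. The list is an arbitrary function of the type of the vertex, of random bits shared by all vertices, and of random bits private to the vertex. This function may depend on predictions of any form. An arriving vertex is matched to the first free entry of its list, if there is one. The expected number of matches on $G$ is $\mathrm{val}(\pi)$. We use three examples:

- Greedy lists all neighbors in a fixed order.
- Ranking lists all neighbors in a shared random order.
- Mimic [7, 8] lists the partners of the vertex's type.

A *list instance* $L$ consists of $N$ online vertices $v$ with fixed lists $L_v$. For $X\subseteq U$, let $\mathrm{top}_v(X)$ be the first entry of $L_v$ outside $X$, or $\bot$ if there is none. *Serving* $v$ adds this entry, if it exists, to the set $X$ of occupied vertices. Let $g(L)$ be the expected number of matches when all vertices are served in random order starting from $X=\emptyset$. Let $\nu(L)$ be the size of a maximum matching among the edges $(v,u)$ with $u\in L_v$.

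We use the local approximation of maximum matchings in the following form. The function $f$ is the probability that the local algorithm, cut off at radius $\rho$, reports the root as matched.

**Theorem 1** (Nguyen and Onak [27]; see also [12])**.** *For every $d$ and $\delta>0$ there are a radius $\rho$ and a function $f$ from rooted graphs to $[0,1]$ with the following property. In every bipartite graph with $k$ vertices and maximum degree at most $d$, the sum of $f$ over the radius-$\rho$ neighborhoods of the vertices of one side is within $\delta k$ of the maximum matching size.*

We also use the bounded differences inequality [25]. Suppose $F$ is a function of $N$ independent variables, each of which can change it by at most $b$. Then $E[e^{t(F-E[F])}]\le e^{t^2b^2N/8}$ for all real $t$. Hence $\Pr[|F-E[F]|>x]\le 2e^{-2x^2/(b^2N)}$, and for $k$ such functions the expected maximum of $F-E[F]$ is at most $b\sqrt{N\ln(k)/2}$.

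Appendix A collects the notation.

### 1.2 Related Work

#### 1.2.1 Online Bipartite Matching without Predictions

Karande et al. [14] and Mahdian and Yan [24] showed that Ranking beats $1-1/e$ under random arrivals; their results place its ratio between $0.696$ and $0.727$. Peng and Tang [29] recently obtained ratio $0.698$, even with vertex weights. We use Baseline as a black box, so any improvement of $\beta$ carries over.

#### 1.2.2 Learning-Augmented Algorithms for Matching

The closest works are [7, 8]. Aamand et al. [1] prefer neighbors of small predicted degree, which is a list policy. Li et al. [21] guarantee a prescribed fraction of the value of an expert algorithm, at a cost in consistency. Trade-offs between consistency and robustness are known for arrivals in stages [13, 22] and for adversarial arrivals [9, 10]. Predictions of edge weights under random arrivals are studied in [3, 4]. Dinitz et al. [11] consider competing with the best of several predictions. We know of no earlier algorithm that comes arbitrarily close to both Ranking and a predicted matching on every input.

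#### 1.2.3 Origins of the Techniques

Committing to a strategy after a prefix is the approach of [8]. It is well known that Greedy on a random prefix leaves a sparse remainder; see, e.g., [18]. Ahmadian et al. [2] shorten neighborhoods locally when the arrival distribution is known. Our short descriptions of sublists are in the spirit of graph containers [16] and sample compression [20].

Turning a weak matching procedure into a near-optimal one has many precedents [5, 23, 26]. Our grouping of vertices by potential resembles that of Liu [23]. The comparison of two runs at shifted times in Lemma 7 adapts Kružkov's doubling of variables [19]. The estimator in Lemma 10 follows the idea of smoothing an unbiased estimator, due to Orlitsky et al. [28] and applied to vertex samples by Klusowski and Wu [17].

### 1.3 Comparison with the Result of Burathep et al. [7]

The main theorem of [7] assumes $\hat n\ge\alpha n$ for a constant $\alpha>0$. It gives competitive ratio $\beta-o(1)$ in all cases. If $L_1(p,q)\le\frac{2\hat n}{n}\cdot\frac{1-\beta}{1+\beta}-2\varepsilon$, it also gives ratio

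$$1-\frac{2L_1(p,q)}{2\alpha+L_1(p,q)}-o(1).$$

#### 1.3.1 Robustness on Each Instance

Suppose the predicted types are $\{u_1\},\dots,\{u_n\}$, but the first $n/6$ of these vertices actually have type $\{u_1,\dots,u_{n/6}\}$. Then $L_1(p,q)=1/3$. For $\beta\le0.7$ and small $\varepsilon$, the algorithm of [7] follows the prediction and makes $(5/6+o(1))n$ matches, whereas Ranking makes $n$. Even an exact comparison of Mimic with $\beta n^*$ would lead to the same choice. Our guarantee excludes such a loss on every input.

#### 1.3.2 Size of the Predicted Matching

Corollary 3(a) gives ratio $\frac{\hat n-\mathrm{err}}{\hat n+\mathrm{err}}-\varepsilon-O_\varepsilon(1/n^*)$, however large $n$ is compared with $\hat n$. If $\varepsilon$ tends to $0$ slowly enough as a function of $\hat n$, we obtain $(1-o(1))$-consistency and $(\beta-o(1))$-robustness whenever $\hat n\to\infty$. This covers the sublinear case left open in [7].

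In the range where the smoothness bound of [7] applies, we have $n^*\ge\hat n-\mathrm{err}=\Omega(n)$ and $\frac{\hat n-\mathrm{err}}{\hat n+\mathrm{err}}\ge1-\frac{2L_1(p,q)}{2\alpha+L_1(p,q)}$. So their guarantees follow from ours.

#### 1.3.3 Noisy and Multiple Predictions

Changing one edge at every online vertex can make the $L_1$-error maximal. Choo et al. [8] point out this sensitivity and ask for another criterion. In our theorem, the criterion is the value of any list policy built from the prediction, and Corollary 3(b) applies it to edge noise. Moreover, $\Pi$ may contain $2^{o(n^*)}$ policies, so many predictions, and many ways of using each, can be tried at once.

## 2 Learning-Augmented Algorithm and Analysis

If all lists have bounded length, the value of a policy is approximately a sum of local terms, which can be estimated from a sample. The difficulty lies in long lists, such as those of Ranking. We show that lists can be cut down to bounded length at almost no loss, using a rule with a very short description. The algorithm does not know which rule works, but there are so few rules that it can test them all on one sample.

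**Filters and rules.** Fix a list instance $L$ and a sequence of its online vertices, called *pilots*. Let $\mathrm{first}_v(H,k)$ be the set of the first $k$ entries of $L_v$ outside $H$, or all entries outside $H$ if there are fewer than $k$.

A *filter* has levels $\ell=1,\dots,h$, each with two positive integers $m_\ell$ and $k_\ell$. It reads $m_1$ pilots at level 1, then $m_2$ pilots at level 2, and so on, and it has one bit for each pilot it reads. It maintains a set $H$, initially empty. A pilot $w$ at level $\ell$ whose bit is 1 adds $\mathrm{first}_w(H,k_\ell)$ to $H$. There are two kinds of filters.

- In a *head filter*, all bits of the last level are 1 and are not stored. Each vertex $v$ *keeps* $\mathrm{first}_v(H,k_h)$ for the final set $H$. The *width* of the filter is $k_h$.
- In a *spread filter*, each vertex $v$ uses a private random seed to choose a level $\ell$, one of the $m_\ell$ pilots of that level, and an index $j\le k_\ell$, each uniformly. It keeps the $j$-th entry of $L_v$ outside $H$, if there is one, where $H$ is taken just before the chosen pilot. The width is 1.

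A *rule* $R$ is a finite sequence of filters that read consecutive disjoint segments of the pilot sequence. Each vertex has an independent seed for each position in this sequence of filters, and all rules use the same seeds. The instance $L^R$ retains, in their original order, the entries kept by at least one filter. Its lists have length at most $D(R)$, the sum of the widths.

A rule is described by the kinds, integers and stored bits of its filters. Fix a prefix-free encoding that writes the stored bits verbatim and uses $O(\log(x+2))$ bits for an integer $x$. Let $|R|$ be the length of the encoding, so that $\sum_R2^{-|R|}\le1$.

---

**Algorithm 1: Shorten-and-Match**

**Input:** A family $\Pi$ of $K\ge1$ list policies, and $\varepsilon\in(0,1)$.

**Initialization:** Set $\gamma=\varepsilon/8$ and $\xi=\gamma^2$. Take the function $\mu$ and the estimators $\hat g,\hat\nu$ from Lemma 10, and the threshold $N_1=O_\varepsilon(\log 2K)$ from Section 2.5.

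1. Run Greedy on the first $\lfloor\gamma n\rfloor$ arrivals, and let $O$ be the set of matched offline vertices. Call a later vertex *active* if it has a neighbor outside $O$. Let $L^\pi$ be the (still unknown) list instance that $\pi$ defines on the active vertices after $O$ is deleted. Let $L^0$ be the corresponding instance for Greedy.
2. Use the next arrivals, leaving them unmatched, to simulate two independent samples from the $n_1=n-\lfloor\gamma n\rfloor$ later vertices. The first consists of $\lfloor\xi n_1\rfloor$ uniform draws with replacement; its active members are the pilots. The second contains each vertex independently with probability $\xi$; its active members form the set $S$.
3. Call a rule $R$ *eligible* if enough pilots have been drawn for it and $|R|+\log(4K/\xi)\le\mu(D(R))\,|S|$. If $|S|<N_1$ or no rule is eligible, run Baseline on the remaining input and stop.
4. For every eligible $R$, use $S$ to compute the score $\beta\hat\nu((L^0)^R)$ and the scores $\hat g((L^\pi)^R)$ for $\pi\in\Pi$.
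5. If the largest score is of the first kind, run Baseline on the remaining input. Otherwise, serve the remaining active vertices with the lists $(L^\pi)^R$ that attain it.

---

To implement Step 2, draw both samples from the addresses $1,\dots,n_1$. Give the drawn addresses to the next arrivals and the other addresses to the later arrivals, each in increasing order. Whatever the draws are, the resulting bijection from addresses to vertices is uniform, so the samples have the stated distribution. Given the samples, the remaining vertices still arrive in uniformly random order.

Our main result is the following.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every family $\Pi$ of $K$ list policies and every input, Shorten-and-Match satisfies*

$$
E[\mathrm{ALG}]\ \ge\ \max\Big\{\beta n^*,\ \max_{\pi\in\Pi}\mathrm{val}(\pi)-C\log(2K)\Big\}-\varepsilon n^* .
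$$

**Corollary 3.** *Let $\hat c$ be any type prediction.*

*(a) With $\Pi=\{\text{Mimic},\text{Ranking}\}$, the ratio $E[\mathrm{ALG}]/n^*$ is at least $\beta-\varepsilon$ and at least*

$$\max\Big\{\frac{\mathrm{val}(\text{Ranking})}{n^*},\ \frac{\hat n-\mathrm{err}}{\hat n+\mathrm{err}}\Big\}-\varepsilon-\frac{2C}{n^*}.$$

*(b) Suppose $G$ arises from $\hat G$ by deleting each edge independently with probability $\delta$ and adding arbitrary edges not in $\hat G$. Suppose a given decoder, which maps types to predicted types, recovers the original type of all but $f$ vertices in expectation. If $\Pi$ contains the policy that lists the adjacent partners of the decoded type, then*

$$E[\mathrm{ALG}]\ge(1-\delta)\hat n-f-\varepsilon E[n^*]-C\log(2K).$$

Section 2.1 records basic properties of list policies. Section 2.2 shows that a short rule can preserve the size of a given matching, and Section 2.3 deduces that a short rule can preserve the value of a policy. Section 2.4 constructs the estimators. Section 2.5 combines these results.

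### 2.1 Bounds on the Number of Matches

The following properties are familiar from the analysis of Ranking [6, 15].

**Lemma 4.** *The following hold in every list instance.*

*(a) If the same sequence is served from $X$ and from $Y\supseteq X$, the resulting sets satisfy $X'\subseteq Y'$ and $|Y'\setminus X'|\le|Y\setminus X|$.*

*(b) For a fixed order, deleting one online or offline vertex reduces the number of matches by 0 or 1.*

*(c) In random order, the probability that the $p$-th arrival is matched is nonincreasing in $p$.*

*Proof.* For (a), consider one vertex $v$. If $\mathrm{top}_v(X)\notin Y$, both runs act in the same way. Otherwise, $X$ gains an element of $Y\setminus X$ and $Y$ gains at most one element. Part (b) follows from (a), since deleting an offline vertex amounts to declaring it occupied at the start.

For (c), arrival $p+1$ can be matched only if it has a free entry after $p-1$ arrivals. By symmetry, this event has the same probability as arrival $p$ being matched. ∎

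### 2.2 Preserving a Matching with Short Lists

In this section and the next, $L$ has $N$ online vertices, and the pilots are independent uniform draws from them.

Let $M$ be a matching in $L$, with online vertex set $V(M)$ and offline vertex set $U(M)$. For $v\in V(M)$, let $P_v$ be the set of entries of $L_v$ up to and including its mate. For other $v$, let $P_v=\emptyset$. We call $M$ *confined* if $|\bigcup_vP_v|\le N$.

The point of the next lemma is that the description length can be made arbitrarily small *as a function of the width*.

**Lemma 5.** *For every $\eta\in(0,1]$ there are $\eta'>0$ and $h$ such that, for every function $\kappa:\mathbb N_0\to(0,1]$, there is a $d_{\max}$ for which the following holds for all sufficiently large $N$. Let $M$ be a confined matching with $|M|\ge\eta N$. Then one can choose, depending on the pilots, a filter of some width $d\le d_{\max}$ such that:*

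*(i) it has at most $h$ levels, its integers are at most $N$, it reads at most $\kappa(1)N$ pilots, and it stores at most $\kappa(d)N$ bits;*

*(ii) the kept edges $(v,u)$ with $u\in P_v\cap U(M)$ contain a matching of expected size at least $\eta'N$.*

*Proof.* Let $\theta=\eta/8$, $h=\lceil\theta^{-2}\rceil$ and $\eta'=\eta/(4h)$. Define

$$k_h=\lceil h/\kappa(1)\rceil,\qquad k_{\ell-1}=\max\{k_\ell,\lceil h/\kappa(k_\ell)\rceil\},\qquad m_\ell=\lceil\theta N/k_\ell\rceil ,$$

and let $d_{\max}=k_1$. For $N\ge k_1/\theta$ we have $\theta N\le m_\ell k_\ell\le2\theta N\le N$. Hence all levels together have at most $\kappa(1)N$ pilots, and the levels before level $\ell$ have at most $\kappa(k_\ell)N$ pilots. This gives (i) for both filters constructed below.

During level $\ell$, call a vertex $v$ *long* if $|P_v\setminus H|\ge k_\ell$ for the current set $H$. Give a pilot the bit 1 exactly if it is long. Let $H_\ell$ be the set after level $\ell$, with $H_0=\emptyset$. A long pilot adds exactly $k_\ell$ new elements, all in $\bigcup_vP_v$. Therefore $|H_h|\le N$. We distinguish two cases.

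**Case 1:** $E[|H_h\cap U(M)|]\le\eta N/2$.

Let $a_\ell$ be the expected fraction of vertices with $|P_v\setminus H_\ell|\ge k_\ell$. Since $H$ only grows, each pilot of level $\ell$ is long with probability at least $a_\ell$. Thus $\theta N\sum_\ell a_\ell\le N$, and some level $\ell$ has $a_\ell\le1/(\theta h)\le\theta$.

Take the head filter with levels $1,\dots,\ell$ that uses the above bits on the levels before $\ell$. Let $H'$ be its final set. The map $H\mapsto H\cup\mathrm{first}_w(H,k)$ preserves inclusion, so $H'\supseteq H_\ell$. Also, $|H'\setminus H_{\ell-1}|\le2\theta N$.

An edge $(v,u)\in M$ is kept unless $u\in H'$ or $|P_v\setminus H_\ell|\ge k_\ell$. The expected number of kept edges of $M$ is therefore at least

$$\eta N-\eta N/2-2\theta N-\theta N=\eta N/8\ge\eta'N.$$

**Case 2:** $E[|H_h\cap U(M)|]>\eta N/2$.

Take the spread filter with all $h$ levels and the above bits. Fix $u\in U(M)$. If the $i$-th pilot is at level $\ell$, let $q_i$ be the fraction of vertices $v$ that, just before this pilot, are long and have $u\in\mathrm{first}_v(H,k_\ell)$. This is the probability, given the earlier pilots, that pilot $i$ adds $u$ to $H$. So $x=\sum_iq_i$ satisfies $E[x]=\Pr[u\in H_h]$.

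Since $u$ is added at most once, the expectation of $\sum_{j\ge i}q_j$ given the pilots before $i$ is at most 1. From $x^2\le2\sum_iq_i\sum_{j\ge i}q_j$ we get $E[x^2]\le2E[x]$.

Now fix the pilots. A vertex chooses any particular pilot and index with probability $1/(hm_\ell k_\ell)\ge1/(hN)$. The events "$v$ keeps $u$ and $u\in P_v$" are independent over $v$, and their probabilities sum to at least $x/h$. Averaging over the pilots, at least one of them occurs with probability at least

$$E[1-e^{-x/h}]\ \ge\ \frac{E[x]}h-\frac{E[x^2]}{2h^2}\ \ge\ \frac{\Pr[u\in H_h]}{2h}.$$

Each online vertex keeps at most one entry, so choosing one such edge for each $u$ gives a matching. Its expected size is at least $\eta N/(4h)$. ∎

Suppose the edges of $M$ are colored. An edge $(v,u)$ is *compatible* with $M$ if $u\in P_v$ and the vertices $v$ and $u$ are covered by edges of $M$ of the same color.

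For a nonincreasing function $\kappa:\mathbb N_0\to(0,1]$, let $\mathcal R(\kappa,D_{\max})$ be the set of rules that read at most $\kappa(0)N$ pilots and satisfy $D(R)\le D_{\max}$ and $|R|\le\kappa(D(R))N$.

**Lemma 6.** *For every $\eta\in(0,1]$, all positive integers $J,T$ and every nonincreasing $\kappa$, there is a $D_{\max}$ for which the following holds for all sufficiently large $N$. Let $M_1,\dots,M_J$ be confined matchings, each colored with at most $T$ colors. Then one can choose $R\in\mathcal R(\kappa,D_{\max})$, depending on the pilots and seeds, such that for each $j$ the edges of $L^R$ compatible with $M_j$ contain a matching of expected size at least $|M_j|-\eta N$.*

*Proof.* We first treat one matching $M$ by adding filters in rounds, each with fresh pilots and seeds. Afterwards we choose the parameters of the filters.

*A potential.* Let $F$ be the set of compatible edges kept so far. In the real vector space indexed by $V(M)\cup U(M)$, consider the cone generated by the incidence vectors of the edges of $F$. Let $y$ be its point closest to the all-ones vector $\mathbf 1$. Put $r=\mathbf 1-y$ and $\Psi=\|r\|_2^2$.

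The potential $\Psi$ is at most $2N$ and never increases. All coordinates of $r$ are at most 1. Since $\langle r,y\rangle=0$,

$$\sum_{(v,u)\in M}(r_v+r_u)=\langle r,\mathbf 1\rangle=\Psi .$$

*One round.* Let $\zeta=\eta^2/8$. If $\Psi<\zeta N$, we skip the round. Otherwise, at least $\zeta N/4$ edges of $M$ have $r_v+r_u\ge\zeta/2$, and for these edges $r_v\in[-1,1]$. Divide $[-1,1]$ into at most $9/\zeta$ intervals of length at most $\zeta/4$. Among these edges there is a set $M'$ of size at least $\zeta^2N/(36T)$ that has a single color and whose values $r_v$ lie in a single interval. Then $r_v+r_u\ge\zeta/4$ for *all* $v\in V(M')$ and $u\in U(M')$.

Apply Lemma 5 to $M'$. The new filter keeps a matching of compatible edges between $V(M')$ and $U(M')$ of expected size at least $\eta'N$, where $\eta'$ depends only on $\eta$ and $T$. Adding $\zeta/8$ times the incidence vectors of these edges to $y$ reduces its squared distance from $\mathbf 1$ by at least $\zeta^2/16-\zeta^2/32=\zeta^2/32$ per edge.

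Thus every round that is not skipped reduces $\Psi$ by at least $\zeta^2\eta'N/32$ in expectation. After $Q=\lceil128/(\eta\zeta^2\eta')\rceil$ rounds, the probability that $\Psi\ge\zeta N$ is therefore at most $\eta/2$.

If $\Psi<\zeta N$, then $\|r\|_1\le\sqrt{2N\Psi}\le\eta N/2$. For $B\subseteq U(M)$ with neighborhood $B'$ in $F$, we have $\sum_{u\in B}y_u\le\sum_{v\in B'}y_v$, and hence $|B|-|B'|\le\|r\|_1$. By the deficiency form of Hall's theorem, $F$ contains a matching of size at least $|M|-\eta N/2$. The expected loss is thus at most $\eta N$.

*Parameters.* Treating all $J$ matchings takes $Q'=JQ$ rounds. This number does not depend on the functions supplied to Lemma 5, which we now define backwards.

Let $\Phi_{Q'}(x)=x$. If the total width before round $i$ is $x$, we use the function

$$d\mapsto\kappa(\Phi_i(x+d))/(2Q')$$

in that round. Let $d_{i,x}$ be the resulting bound on the width, and put $\Phi_{i-1}(x)=\max_{0\le d\le d_{i,x}}\Phi_i(x+d)$.

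If $x_i$ is the total width after round $i$, then $D(R)\le\Phi_i(x_i)\le\Phi_0(0)=:D_{\max}$. As $\kappa$ is nonincreasing, each filter stores at most $\kappa(D(R))N/(2Q')$ bits and reads at most $\kappa(0)N/(2Q')$ pilots. The rest of the encoding takes $O(\log N)$ bits, which is at most $\kappa(D_{\max})N/2$ for large $N$. Only finitely many pairs $(i,x)$ can occur, so one lower bound on $N$ suffices for all applications of Lemma 5. ∎

### 2.3 Preserving the Value of a Policy

It is not enough that the shortened lists contain a large matching, since serving the vertices online might not find it. We identify a few matchings whose presence forces the online run to succeed.

Let $\sigma=(v_1,\dots,v_N)$ be an arrival order, and let $A_p$ be the occupied set after $p$ vertices have been served with the lists $L$. Divide the positions into *windows* of length $m$, the last of which may be shorter. Let $\mathrm{win}(v)$ be the window in which $v$ arrives. For $u\in A_N$, let $\mathrm{win}(u)$ be the window in which $u$ is matched.

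Fix an integer $\lambda\ge2$ and let $\Sigma=\{\lambda,2\lambda,\dots,\lambda^2\}$. For $s\in\Sigma$, an edge $(v,u)$ of $L$ is *$s$-shifted* if

- $u\in A_N$ and $\mathrm{win}(u)\ge\mathrm{win}(v)-s$, and
- every entry $w$ before $u$ in $L_v$ satisfies $w\in A_N$ and $\mathrm{win}(w)<\mathrm{win}(v)-s+\lambda$.

Informally, $v$ could have received $u$ had it arrived about $s$ windows earlier.

**Lemma 7.** *For every $\lambda$ there is a $T$ such that, for all sufficiently large $N$, every $L$ admits a window length $m$ giving at most $T$ windows with the following property. For uniformly random $\sigma$ and each $s\in\Sigma$, the $s$-shifted edges contain a matching $M_s$ with $E[|M_s|]\ge g(L)-6N/\lambda$.*

*Proof.* Say that $v_{p+1}$ *has waited $b$ steps* if $p\ge b$ and $\mathrm{top}_{v_{p+1}}(A_{p-b})=\mathrm{top}_{v_{p+1}}(A_p)\ne\bot$. Let $W(b)$ be the expected number of such vertices. It is nonincreasing in $b$ and at most $N$. Consider the numbers

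$$(2\lambda^4)^j\,\big\lfloor N/(\lambda(2\lambda^4)^\lambda)\big\rfloor,\qquad j=0,\dots,\lambda .$$

Two consecutive ones, $b$ and $b'=2\lambda^4b$, satisfy $W(b)-W(b')\le N/\lambda$. Set $m=\lambda^2b$. The number of windows is bounded in terms of $\lambda$, and $(s+1)m\le b'\le N/\lambda$ for all $s\in\Sigma$.

Fix $s$. We build $M_s$ from two kinds of edges.

*Slow edges.* These are the matches of the run whose online vertex has waited $b'$ steps. They are $s$-shifted because $b'\ge(s+1)m$. Their expected number is $W(b')$.

*Fast edges.* Call window $i$ *regular* if $(i+s)m<N$. At most $(s+1)m\le N/\lambda$ vertices arrive in other windows. For a regular window $i$, put $p_0=(i-1)m$ and $X_p=A_{p_0+p}$. In a separate *replay*, serve the vertices of window $i+s$ starting from $X_0$, and let $Y_q$ be the occupied set after $q$ of them. A match $(v,u)$ of the replay is *fast* if $u\in X_m$ and all entries before $u$ in $L_v$ lie in $X_{\lambda m}$.

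Fast edges are $s$-shifted. Those defined for window $i$ have $\mathrm{win}(u)=i$ and $\mathrm{win}(v)=i+s$, so all fast edges together form a matching.

No online vertex has both kinds of edge. Indeed, suppose that $v$ in window $i+s$ has the slow edge $(v,u)$. Then $u=\mathrm{top}_v(X_0)$ and $u\notin X_{\lambda m}$. The replay can only give $v$ the entry $u$ or a later one, and neither match is fast.

We now prove three estimates. They use the fact that the joint distribution of the vertices at distinct positions does not depend on which positions these are. In particular, $z=v_N$ can replace any vertex that has not been used to define the sets under consideration.

*(1) The replay occupies most vertices that were taken without waiting.* Fix a regular window $i$ and $p,q<m$. Let $x$ and $y$ be the vertices served next from $X_p$ and from $Y_q$, respectively. Then

$$|X_{p+1}\setminus Y_{q+1}|-|X_p\setminus Y_q|\ \le\ \mathbf 1[\mathrm{top}_x(X_p)\notin Y_q\cup\{\bot\}]-\mathbf 1[\mathrm{top}_y(Y_q)\in X_p].$$

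In expectation, we may replace both $x$ and $y$ by $z$. If $\mathrm{top}_z(X_p)$ exists and is not in $Y_q$, then $\mathrm{top}_z(Y_q)$ is either the same entry or an earlier one, and an earlier one lies in $X_p$. So the expected increment is at most

$$t(p,q):=\Pr[\mathrm{top}_z(X_p)=\mathrm{top}_z(Y_q)\ne\bot].$$

For $0\le r<\lambda b=m/\lambda$, we sum along $q=p+r$ and use $X_0\subseteq Y_r$ to obtain

$$E[|X_m\setminus Y_m|]\ \le\ r+\sum_{p<m-r}t(p,p+r).$$

For fixed $p$, the indices $q$ with $\mathrm{top}_z(X_p)=\mathrm{top}_z(Y_q)\neq\bot$ form an interval. All but the first $b$ of them satisfy $q\ge b$ and $\mathrm{top}_z(Y_{q-b})=\mathrm{top}_z(Y_q)\ne\bot$. The tuple $(Y_0,\dots,Y_q,z)$ is distributed as $(X_0,\dots,X_q,v_{p_0+q+1})$. Hence the last event has probability at most $w_q$, the probability that $v_{p_0+q+1}$ has waited $b$ steps. Averaging over the $\lambda b$ values of $r$ gives

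$$E[|X_m\setminus Y_m|]\ \le\ \frac{2m}\lambda+\sum_{q<m}w_q .$$

Over all regular windows, this sums to at most $2N/\lambda+W(b)$.

*(2) Few matches of the replay violate the condition on earlier entries.* Let $y$ be the vertex served next from $Y_q$. If its match violates the condition, then $\mathrm{top}_y(X_p)\in Y_q$ for every $p<\lambda m$. As $s\ge\lambda$, the positions up to $p_0+\lambda m$ precede window $i+s$. Therefore

$$\sum_{p<\lambda m}\Pr[\mathrm{top}_y(X_p)\in Y_q]=\sum_{p<\lambda m}\Pr[\mathrm{top}_{v_{p_0+p+1}}(X_p)\in Y_q]\le E[|Y_q\setminus X_0|]\le m .$$

A violation thus has probability at most $1/\lambda$. The expected total number of violations is at most $N/\lambda$.

*(3) Few offline vertices have both kinds of edge.* Suppose $u$ has both, and let $(x,u)$ be its slow edge. Then $x$ arrives in a regular window $i>s$, and

$$\mathrm{top}_x(A_{p_0-sm})=\mathrm{top}_x(A_{p_0})\in Y_m .$$

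For each of the $m$ positions of $x$, this has the same probability as the event

$$\mathcal E_i:\quad \mathrm{top}_z(A_{p_0-sm})=\mathrm{top}_z(A_{p_0})\in A_{p_0+m}.$$

This event says that the top entry of $z$ changes in window $i$ and in none of the preceding $s$ windows. It can hold for at most $N/(sm)$ indices $i>s$. So the expected number of such $u$ is at most $m\cdot N/(sm)\le N/\lambda$.

The run makes at least $g(L)-N/\lambda$ matches in regular windows in expectation. By (1) and (2), the expected number of fast edges is at least $g(L)-W(b)-4N/\lambda$. We add the slow edges and drop one edge at each vertex counted in (3). The resulting matching has expected size at least

$$g(L)-W(b)+W(b')-5N/\lambda\ \ge\ g(L)-6N/\lambda. \qquad ∎$$

**Lemma 8.** *Fix $\sigma$ and $m$, and let $L'$ arise from $L$ by deleting entries. Suppose that, for each $s\in\Sigma$, the instance $L'$ contains a matching $M'_s$ of $s$-shifted edges. Then serving $\sigma$ with the lists $L'$ makes at least $\frac1\lambda\sum_{s\in\Sigma}|M'_s|-N/\lambda$ matches.*

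*Proof.* Let $B$ be the final occupied set of the run with $L'$. The *delay* of $u\in A_N$ is the window in which this run matches $u$, minus $\mathrm{win}(u)$. It is infinite if $u\notin B$. Let $Z_s\subseteq A_N$ be the set of vertices with delay greater than $s$.

The matching $M'_s$ covers at least $|Z_s|-|A_N|+|M'_s|$ vertices of $Z_s$. Consider an edge $(v,u)\in M'_s$ with $u\in Z_s$. Since $\mathrm{win}(u)+s\ge\mathrm{win}(v)$, the vertex $u$ is still free after $v$ has been served with $L'$. So $v$ takes an entry $w$ before $u$. This entry lies in $A_N$ and has finite delay $\mathrm{win}(v)-\mathrm{win}(w)>s-\lambda$. Different vertices $v$ take different entries, and hence

$$|Z_s|-|A_N|+|M'_s|\ \le\ |Z_{s-\lambda}|-|A_N\setminus B| .$$

Thus $|M'_s|\le|B|+|Z_{s-\lambda}|-|Z_s|$. Summing over $s\in\Sigma$ and using $|Z_0|\le N$ proves the lemma. ∎

**Corollary 9.** *For every $\eta\in(0,1]$ and every nonincreasing $\kappa$, there are $D_{\max}$ and $N_0$ such that every list instance with $N\ge N_0$ satisfies, with $\mathcal R=\mathcal R(\kappa,D_{\max})$,*

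$$E\big[\max_{R\in\mathcal R}g(L^R)\big]\ge g(L)-\eta N\qquad\text{and}\qquad E\big[\max_{R\in\mathcal R}\nu(L^R)\big]\ge\nu(L)-\eta N .$$

*The expectations are over the pilots and seeds.*

*Proof.* Let $\lambda=\lceil9/\eta\rceil$. Decreasing $\kappa$ only shrinks $\mathcal R$, so we may assume $\kappa(0)\le\lambda^{-2}$.

Draw $\sigma$ independently of the pilots and seeds, and take the matchings $M_s$ of Lemma 7. They are confined, because all their sets $P_v$ lie in $A_N$. Color each edge $(v,u)$ by $\mathrm{win}(v)$. An edge $(v,u)$ compatible with $M_s$ is then $s$-shifted: it inherits the first condition from the edge of $M_s$ at $u$, and the second from the edge of $M_s$ at $v$.

Let $b(R,\sigma)$ be the number of matches when $\sigma$ is served with $L^R$. Lemma 6 with accuracy $1/\lambda$, followed by Lemma 8, gives

$$E\big[\max_{R\in\mathcal R}b(R,\sigma)\big]\ \ge\ g(L)-8N/\lambda .$$

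The best rule here depends on $\sigma$, and we remove this dependence by concentration. Fix the pilots and seeds, and generate $\sigma$ from independent arrival times. By Lemma 4(b), one arrival time changes $b(R,\sigma)$ by at most 1. Since $|\mathcal R|\le2^{\kappa(0)N}$,

$$E_\sigma\big[\max_{R\in\mathcal R}\big(b(R,\sigma)-g(L^R)\big)\big]\le\sqrt{N\ln|\mathcal R|/2}\le N/\lambda .$$

This proves the first inequality.

For the second, take a maximum matching that minimizes the sum of the list positions it uses. Every entry before a used entry is matched, so this matching is confined. Apply Lemma 6 with one color, and take the larger of the constants from the two parts. ∎

### 2.4 Estimating the Value of Short Lists

**Lemma 10.** *For every $\xi\in(0,1)$ there is a nonincreasing function $\mu:\mathbb N_0\to(0,1]$ with the following property. Let $L$ have $N$ online vertices and lists of length at most $D$, and let $S$ contain each online vertex independently with probability $\xi$. From $D$ and the lists of the vertices in $S$, one can compute estimates $\hat g(L)$ of $g(L)$ and $\hat\nu(L)$ of $\nu(L)$. Each has error greater than $\xi N$ with probability at most $2\cdot2^{-\mu(D)N}$.*

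*Proof.* We may assume $D\ge1$. Let $\Gamma$ be $g$ or $\nu$. All constants below depend only on $D$ and $\xi$.

*Step 1: A local approximation.* Let $\Delta=\lceil4D/\xi\rceil$, and let $I_0$ be the set of offline vertices that occur in at least one and at most $\Delta$ lists. For $I\subseteq I_0$, let $L[I]$ be the instance with all lists restricted to $I$ and empty lists discarded. At most $\xi N/4$ offline vertices occur in more than $\Delta$ lists. So $|\Gamma(L)-\Gamma(L[I_0])|\le\xi N/4$, where for $g$ we use Lemma 4(b).

Call two offline vertices *linked* if some list contains both. For $u\in I$, let $B(u,I)$ be the set of vertices reachable from $u$ by at most $\rho$ links within $I$. We claim that there are a constant $\rho$ and a function $f$ with values in $[0,1]$ such that

$$F:=\sum_{u\in I_0}f\big(u,L[B(u,I_0)]\big)$$

is within $\xi N/4$ of $\Gamma(L[I_0])$. For $\nu$, this follows from Theorem 1.

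For $g$, let $f$ be the probability that $u$ is matched in the given instance. Run $L[I_0]$ and $L[B(u,I_0)]$ in the same order. Consider the first arrival after which $u$ is occupied in just one of the runs. Its list contains another entry that either lies outside $B(u,I_0)$ or was already occupied in just one run.

Repeating this argument gives $\rho+1$ online vertices with decreasing arrival times, where the first lists $u$ and consecutive ones share an entry of $I_0$. Such a sequence exists with probability at most $\Delta(D\Delta)^\rho/(\rho+1)!$. Since $|I_0|\le DN$, a large constant $\rho$ proves the claim.

*Step 2: Small patterns.* For $I\subseteq I_0$, define

$$\varphi(I)=\sum_{u\in I}\ \sum_{J:\,u\in J\subseteq I}(-1)^{|I\setminus J|}f\big(u,L[B(u,J)]\big).$$

By inclusion–exclusion, $F=\sum_{I\subseteq I_0}\varphi(I)$. If some $w\in I$ lies outside $B(u,I)$, the inner sum for $u$ vanishes, because adding $w$ to $J$ does not change $B(u,J)$. Hence $\varphi(I)=0$ unless $I$ is nonempty, connected by links, and of size at most $t:=(D\Delta+1)^\rho$. Moreover, $|\varphi(I)|\le t2^t$, and $\varphi(I)$ depends only on the lists that meet $I$.

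A *pattern* is a pair $(I,Y)$ of a set of offline vertices and a set of online vertices such that:

- $1\le|I|\le t$, and the list of every vertex of $Y$ meets $I$;
- each vertex of $I$ occurs in between 1 and $\Delta$ of these lists;
- these lists connect $I$.

Let $\varphi(I,Y)$ be the value of $\varphi(I)$ in the instance whose online vertices are just $Y$. Let $\mathrm{out}(I,Y)$ be the number of online vertices outside $Y$ whose lists meet $I$. Then

$$F=\sum_{(I,Y)}\varphi(I,Y)\,\mathbf 1[\mathrm{out}(I,Y)=0].$$

If $\mathrm{out}(I,Y)\le x$, every vertex of $I$ occurs in at most $x+\Delta$ lists. Also, $I$ is connected, $|I|\le t$ and $|Y|\le t\Delta$. So there is a polynomial $\Lambda\ge1$ such that, in any instance with lists of length at most $D$, each offline vertex belongs to at most $\Lambda(x)$ patterns with $\mathrm{out}\le x$.

*Step 3: Estimating the indicator.* Let $\omega(x)=(x+1)^2\Lambda(x)$ and $\delta=\xi/(8Dt2^t)$. We claim that some finitely supported function $\psi:\mathbb N_0\to\mathbb R$ satisfies

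$$\big|E[\psi(\mathrm{Bin}(x,\xi))]-\mathbf 1[x=0]\big|\le\delta/\omega(x)\qquad\text{for all }x\in\mathbb N_0 .$$

Consider the space of sequences $a$ with $\omega(x)a_x\to0$, with norm $\sup_x\omega(x)|a_x|$. It contains the sequences $b_j(x)=\Pr[\mathrm{Bin}(x,\xi)=j]$, and it suffices to show that their span is dense.

A continuous linear functional on this space has the form $a\mapsto\sum_xz_xa_x$ with $\sum_x|z_x|/\omega(x)<\infty$. The series $Z(s)=\sum_xz_xs^x$ is then analytic for $|s|<1$, and the functional maps $b_j$ to $\xi^jZ^{(j)}(1-\xi)/j!$. If all these values vanish, then $Z=0$. Density follows from the Hahn–Banach theorem.

*Step 4: The estimator.* Let $\mathrm{out}_S$ count only vertices of $S$, and define

$$\hat F=\sum_{(I,Y):\,Y\subseteq S}\varphi(I,Y)\,\xi^{-|Y|}\,\psi(\mathrm{out}_S(I,Y)).$$

This depends only on the sampled lists. A pattern contributes $\varphi(I,Y)\,E[\psi(\mathrm{Bin}(\mathrm{out}(I,Y),\xi))]$ to $E[\hat F]$. Therefore

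$$|E[\hat F]-F|\ \le\ t2^t\sum_{x\ge0}DN\Lambda(x)\frac{\delta}{\omega(x)}\ \le\ \frac{\xi N}4 .$$

Let $\psi$ vanish above $x_0$. Adding a vertex $v$ to $S$ changes only terms in which $I$ meets $L_v$. Applying the bound on the number of patterns to the instances $S$ and $S\cup\{v\}$ shows that at most $2D\Lambda(x_0)$ of these terms are nonzero before or after the change. Each term is bounded by a constant.

The bounded differences inequality now gives $\Pr[|\hat F-E[\hat F]|>\xi N/4]\le2\cdot2^{-\mu(D)N}$ for some $\mu(D)>0$. The four errors sum to at most $\xi N$. Finally, we decrease $\mu$ so that it is nonincreasing, is at most 1, and works for both $g$ and $\nu$. ∎

### 2.5 Proof of Theorem 2

*Proof of Theorem 2.* Let $\kappa(D)=\xi\mu(D)/4$, and take $D_{\max}$ and $N_0$ from Corollary 9 with $\eta=\xi$. Let $N$ be the number of active vertices. We choose $N_1=O_\varepsilon(\log2K)$ so that, whenever $N\ge N_1$:

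- $N\ge N_0$ and $\log(4K/\xi)\le\kappa(D_{\max})N$;
- with probability at least $1-\xi$, we have $|S|\ge\xi N/2$ and at least $\xi N/4$ pilots are drawn.

The second requirement can be met because both counts are binomial with mean at least $\xi N-1$.

Fix the random bits of all policies and the outcome of Step 1. This fixes $N$ and the instances $L^\pi$ and $L^0$. The pilots are independent uniform active vertices. For the analysis, we extend them to an infinite sequence, which is independent of $S$.

Define the *value of the decision* as $\Gamma=\beta\nu(L^0)$ if the algorithm runs Baseline, and $\Gamma=g((L^\pi)^R)$ if it selects $(\pi,R)$. Step 2 uses at most $2\xi N$ active vertices in expectation, and removing a vertex reduces $g$ or $\nu$ by at most 1. Hence the expected number of matches after Step 1 is at least $E[\Gamma]-2\xi N$.

**Accuracy of the scores.** Suppose $N\ge N_1$. Since $|S|\le N$, every eligible rule satisfies $|R|+\log(4K/\xi)\le\mu(D(R))N$, a condition that does not involve $S$. Fix the pilots and seeds. By Lemma 10, the probability that some estimate for such a rule has error greater than $\xi N$ is at most

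$$\sum_R(K+1)\cdot2\cdot2^{-|R|}\cdot\frac{\xi}{4K}\ \le\ \xi .$$

Thus, with probability at least $1-2\xi$, all scores are accurate within $\xi N$ and both samples have the sizes stated above. Call this the *good event*. On it, every $R\in\mathcal R=\mathcal R(\kappa,D_{\max})$ is eligible, because $R$ reads at most $\xi N/4$ pilots and

$$|R|+\log(4K/\xi)\le2\kappa(D(R))N\le\mu(D(R))\,|S| .$$

If Step 5 is reached on the good event, then $\Gamma$ is at least the largest score minus $\xi N$. When Baseline is selected, this uses $\nu(L^0)\ge\nu((L^0)^R)$.

**Comparison with Baseline.** If $N<N_1$, the algorithm runs Baseline and $\Gamma=\beta\nu(L^0)$. Otherwise, on the good event, $\Gamma\ge\beta\max_{R\in\mathcal R}\nu((L^0)^R)-2\xi N$, whether the algorithm stops in Step 3 or reaches Step 5. The maximum is at most $N$, so the failure of the good event costs at most $2\xi N$ in expectation. By Corollary 9, in both cases

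$$E[\Gamma]\ge\beta\nu(L^0)-5\xi N. \tag{1}$$

**Comparison with a policy $\pi$.** If $N\ge2N_1/\xi$, then Step 5 is reached on the good event, and $\Gamma\ge\max_{R\in\mathcal R}g((L^\pi)^R)-2\xi N$. Otherwise, $g(L^\pi)\le N<2N_1/\xi$. Using Corollary 9 in the same way, in both cases

$$E[\Gamma]\ge g(L^\pi)-5\xi N-2N_1/\xi. \tag{2}$$

**Averaging over Step 1.** By Lemma 4(c), Greedy would match arrival $\lfloor\gamma n\rfloor+1$ with probability at most $n^*/(\gamma n)$. This is also the probability that any given later arrival is active. Therefore $E[N]\le n^*/\gamma$, and so $\xi E[N]\le\gamma n^*$.

Let $V_1$ be the set of the last $n_1\ge(1-\gamma)n$ arrivals. Any matching between $V_1$ and $U$ has size at most $|O|+\nu(L^0)$. Each edge of a fixed maximum matching of $G$ has its online endpoint in $V_1$ with probability at least $1-\gamma$. Hence

$$E[|O|+\beta\nu(L^0)]\ge\beta(1-\gamma)n^* .$$

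By Lemma 4(a), $|O|+g(L^\pi)$ is at least the expected number of matches that $\pi$ makes on $V_1$ starting from the empty set. Since $V_1$ is a uniformly random subset of size $n_1$, Lemma 4(c) gives

$$E[|O|+g(L^\pi)]\ge(1-\gamma)\,\mathrm{val}(\pi),$$

where we now also average over the random bits of $\pi$.

Combining these bounds with (1), (2) and the loss of $2\xi N$ in Step 2, we obtain

$$E[\mathrm{ALG}]\ge\beta n^*-8\gamma n^*\qquad\text{and}\qquad E[\mathrm{ALG}]\ge\mathrm{val}(\pi)-8\gamma n^*-2N_1/\xi .$$

As $8\gamma=\varepsilon$ and $2N_1/\xi=O_\varepsilon(\log2K)$, the theorem follows. ∎

*Proof of Corollary 3.* Let $m_t\le\hat c(t)$ be the number of partners of type $t$.

For (a), we use two observations from [7]. Mimic makes $\sum_t\min\{c^*(t),m_t\}\ge\hat n-\mathrm{err}$ matches. Also, $n^*\le\hat n+\mathrm{err}$, because $G$ and $\hat G$ differ in $\mathrm{err}$ online vertices. Now apply Theorem 2.

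For (b), first suppose that every vertex lists the adjacent partners of its original type. Each of the first $m_t$ vertices of original type $t$ finds a free partner. Its edge to the first such partner has survived with probability $1-\delta$, independently of the earlier matches. This gives at least $(1-\delta)\hat n$ matches in expectation. By Lemma 4(b), replacing the list of a wrongly decoded vertex loses at most one match. Apply Theorem 2 and average over $G$. ∎

### 2.6 Limits of the Guarantee

The term $\log K$ and some restriction on the competing algorithms are both necessary.

**Proposition 11.** *(a) For even $n$, there are $K=2^{n/2}$ list policies such that every online algorithm, on some input, falls short of the best of them by at least $n/8=\frac14\log K$ matches in expectation.*

*(b) For all large $n$ divisible by 4, there are two online algorithms such that every online algorithm, on some input, falls short of the better of them by $\Omega(n)$ matches in expectation.*

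*Proof.* For (a), we use a standard gadget (see [8]). It has offline vertices $p,p'$, an online vertex $b$ of type $\{p,p'\}$, and an online vertex $c$ whose type is $\{p\}$ or $\{p'\}$ according to a hidden bit. Take $n/2$ copies with independent uniform bits. In each copy, $b$ arrives first with probability $1/2$, and a match is then lost with probability at least $1/2$. So any algorithm makes at most $7/4$ matches per copy in expectation. For each choice of the bits, some list policy finds a perfect matching.

For (b), extend the gadget by offline vertices $q,q'$ and online vertices $a,d$. The type of $a$ is $\{p,q\}$. Independently of everything else, the type of $d$ is $\{q\}$ with probability $7/8$ and $\{q'\}$ otherwise. Take $m=n/4$ copies.

Under distribution $\mathcal D_0$, the vector of hidden bits is uniform in $\mathbb F_2^m$. Under $\mathcal D_1$, it is uniform in the row space of a fixed $\lfloor m/100\rfloor\times m$ binary matrix. Generate the order from independent uniform arrival times in $[0,1]$, which an algorithm can simulate.

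For a uniformly random matrix, two properties hold with probability $1-o(1)$. The columns whose vertex $c$ arrives by time $1/200$ are linearly independent, and those whose vertex $c$ arrives by time $1/50$ have full row rank. Fix a matrix for which this holds with probability $1-o(1)$ over the arrival times. Up to time $1/200$, the observations under the two distributions then have total variation distance $o(1)$. Under $\mathcal D_1$, all bits are known by time $1/50$ with probability $1-o(1)$.

Let $\mathcal A_j$ be an optimal online algorithm for $\mathcal D_j$, and let $\mathcal A$ be any online algorithm. Call a copy *early* if $a$ is its first vertex and arrives before time $1/200$. The expected number of early copies is $\Omega(m)$. Condition on the history up to the decision on $a$ in an early copy.

- If $\mathcal A$ matches $a$ to $q$, then under $\mathcal D_0$ it makes at most $1+\frac74+\frac18=\frac{23}8$ matches in this copy in expectation. Matching $a$ to $p$ and continuing greedily gives 3.
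- If $\mathcal A$ does not match $a$ to $q$, it makes at most 3 matches in this copy. Under $\mathcal D_1$, matching $a$ to $q$ and using the decoded bit for $b$ gives at least $1+2+\frac18-\frac1{50}$ in expectation. Decoding failures cost a further $o(m)$ over all copies.

The decisions on $a$ in early copies have almost the same distribution under $\mathcal D_0$ and $\mathcal D_1$. So for some $j$, the algorithm $\mathcal A$ makes the wrong decision under $\mathcal D_j$ in $\Omega(m)$ copies in expectation. Simulating $\mathcal A$ and overruling it in these copies gains $\Omega(m)$ matches. Hence $\mathcal A_j$ beats $\mathcal A$ by $\Omega(m)$ under $\mathcal D_j$, and therefore on some input. ∎

## 3 Conclusions

We have shown that, under random arrivals, one algorithm can nearly match the best of many list policies on every input while retaining the worst-case ratio of any baseline. For type predictions, this extends the guarantees of Choo et al. [8] and Burathep et al. [7] to sublinear matchings, edge noise and multiple predictions. It also makes the algorithm robust relative to the actual performance of Ranking.

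Our algorithm enumerates exponentially many rules, and the nested choice of parameters makes $C$ enormous. It remains open whether Theorem 2 can be achieved in polynomial time, and what the best dependence of $C$ on $\varepsilon$ is.

## A Notation

- $n$, $n^*$, $\hat n$: number of vertices per side, optimal matching size, predicted matching size.
- $\mathrm{err}$: half the $L_1$-distance between the true and predicted type counts.
- $\beta$: competitive ratio of Baseline.
- $\Pi$, $K$, $\mathrm{val}(\pi)$: the family of policies, its size, and the expected number of matches of $\pi$ on $G$.
- $L$, $N$: a list instance and its number of online vertices.
- $g(L)$, $\nu(L)$: expected number of matches in random order, and maximum matching size.
- $\mathrm{top}_v(X)$, $\mathrm{first}_v(X,k)$: the first entry, and the first $k$ entries, of $L_v$ outside $X$.
- $R$, $|R|$, $D(R)$, $L^R$: a rule, its description length, its width, and the shortened instance.
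- $\mathcal R(\kappa,D_{\max})$: the family of short rules defined in Section 2.2.
- $O$, $S$: the offline vertices matched in Step 1, and the sample used for scoring.
- $\gamma=\varepsilon/8$, $\xi=\gamma^2$: the fraction of arrivals handled by Greedy, and the sampling rate.
- $\mu(D)$: the concentration exponent for lists of length at most $D$.
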